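# Tight Bounds for Online Allocation with Economies of Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $r$ items must give each of $n$ arriving buyers an item from that buyer's list, and the $t$-th copy of an item costs $t^{-\alpha}$. Put $\beta=1/(1-\alpha)$. Blum, Mansour and Yang gave an efficient online algorithm with ratio $(1+\epsilon)\beta$ for iid buyers, once $n$ is of order $r^{\beta(\beta+1)}\epsilon^{-\beta(\beta+3)}$. We reduce this requirement to $r^{\beta}\epsilon^{-\beta-\max\{\beta,2\}}$, with an extra factor $\log^2(1/\epsilon)$ when $\beta=2$, and we need only a random arrival order. With that many buyers, any offline approximation ratio can be matched online up to a factor $1+\epsilon$.

The exponent of $r$ is optimal for achieving any constant ratio, and the exponent of $\epsilon$ is optimal for achieving ratio $1+\epsilon$. The factor $\beta$ is optimal for efficient algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also determine the best competitive ratio up to a constant factor for every $n$ and $r$, under iid, random-order and adversarial arrivals. Our algorithms extend to item-dependent costs whose average is at most $\beta$ times their marginal, without previewing any buyers.

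## 1 Introduction

Picture a print shop that has promised one book to each of its subscribers. The subscribers come in one at a time, each naming the titles he or she would accept, and each must be promised a title on the spot. Long print runs are cheaper per copy than short ones, so the shop would like to steer everyone toward a few titles. But it learns which titles are good choices only from the lists, and by then it has already made promises. How many subscribers does it need before the cost of this learning stops mattering?

This is the problem that Blum, Mansour and Yang [5] introduced as the Thrifty Santa problem. They showed that a greedy algorithm gives a constant-factor approximation offline when marginal costs fall slowly. Their main theorem says that nearly the same factor is attainable online for iid buyers, provided there are many more buyers than items. For marginal costs $1/\sqrt t$, it gives ratio $2+\epsilon$ with about $r^6/\epsilon^{10}$ buyers.

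We show that $O(r^2\epsilon^{-4}\log^2(1/\epsilon))$ buyers suffice in this example, and that $r^2$ is the true threshold for a constant ratio. We also find what can be achieved below the threshold, and what can be achieved with no stochastic assumption.

### 1.1 Our Results and Techniques

Fix $\alpha\in(0,1)$, and write $\beta=1/(1-\alpha)$ and $\kappa=\beta+\max\{\beta,2\}$. Hidden constants depend only on $\beta$. Here we describe the results for marginal costs $t^{-\alpha}$.

Our main result (Theorem 4.2) turns any offline $\rho$-approximation into an online pricing algorithm with ratio $(1+\epsilon)\rho$ in random order. For a fixed failure probability, the numbers of buyers required compare as follows.

| Marginal cost | [5, Corollary 4.8] | Corollary 4.3 |
|---|---|---|
| $t^{-\alpha}$, $\alpha\ne 1/2$ | $r^{\beta(\beta+1)}\epsilon^{-\beta(\beta+3)}$ | $r^{\beta}\epsilon^{-\kappa}$ |
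| $t^{-1/2}$ | $r^6\epsilon^{-10}$ | $r^2\epsilon^{-4}\log^2(1/\epsilon)$ |

The greedy algorithm gives $\rho=\beta$ in polynomial time, and we show that this factor is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4.5). Exhaustive search gives $\rho=1$. For this case we prove that the threshold is $\Omega(r^\beta\epsilon^{-\kappa})$, even for iid buyers (Theorem 4.4).

We then remove the assumption that $n$ is large. For every $n$ and $r\ge2$, the optimal competitive ratio is

$$
\Theta\!\left(\min\Big\{n,\frac{\ln\Lambda}{\ln\ln\Lambda}\Big\}^{\alpha}\right),\qquad \Lambda=16+\frac{r}{n^{1-\alpha}},
$$

for iid or random-order buyers (Theorem 5.2). In particular, no constant ratio is possible when $n\to\infty$ and $n=o(r^\beta)$. In adversarial order the optimal ratio is $\Theta(\min\{n,\ln r\}^\alpha)$ (Theorem 6.2). Both ratios are attained in polynomial time.

The analysis in [5] estimates the demand for every sufficiently popular item to small relative error. We instead estimate, for each price level $q$, how many buyers pay more than $q$. This number depends only on which items are priced above $q$, so the complexity of a level is at most $r$ bits. Integrating over levels gives an additive error linear in $r$. Letting the accuracy vary with the level gives the right dependence on $\epsilon$.

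A second saving comes from the initial sample, which [5] serves arbitrarily. We serve it competitively, so it can be a constant fraction of all buyers. For small $n$ and for adversarial order, we run a separate multiplicative-weights learner at each price level.

Some gaps remain in the dependence on $\epsilon$. There is a logarithmic gap at $\alpha=1/2$. We also do not claim that our exponent of $\epsilon$ is optimal for $\rho>1$ or for general item-dependent costs.

### 1.2 Related Work

The closest work is [5], and we know of no later improvement of its online guarantees for this problem. That paper also studies a budgeted welfare objective, which we do not treat. Cardinal and Dumeunier [8] analyzed the offline greedy algorithm for a common concave cost. They used a theorem of Feige, Lovász and Tetali [10] to prove tight hardness for maximizing sums of convex powers of the part sizes. Theorem 4.5 adapts their argument to concave powers.

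Concave costs can be expressed through facility location, with one facility per tangent line (compare [14]). In this way the random-order algorithms of Gupta, Kehne and Levin [12, 13] give ratio $O(\log(rn))$ for our problem, and Alon et al. [2] give $O(\log(rn)\log n)$ in adversarial order. Those bounds hold for all concave costs. Ours use the assumption that marginal costs fall slowly, and stay bounded as $n$ grows. Increasing marginal costs are studied in [4, 16]. Sun and Lin [18] study increasing returns when every buyer accepts every product and the number of buyers is uncertain.

Several of our tools are borrowed. Learning prices from a prefix is due to Devanur and Hayes [9], and re-solving at doubling times appears in [1]. Lemma 3.2 is an Occam bound [6]. Decomposing concave costs into rent-or-buy costs is familiar from network design [11]. The learner in Section 5 combines Winnow-style promotions [17] with the standard device of returning a random iterate. Like the algorithm of [12], it uses a fractional solution that may decrease. Section 6 uses the exponential weights and threshold rounding of online covering [3, 7].

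## 2 Model, Definitions, and Notation

There is a set $\mathcal I$ of $r$ items and a set $N$ of $n$ buyers. Buyer $j$ has a nonempty list $S_j\subseteq\mathcal I$. Throughout, $\beta>1$ is fixed, $\gamma=1/\beta$ and $\alpha=1-\gamma$.

### 2.1 Production cost

Producing $t$ copies of item $i$ costs $f_i(t)$, where $f_i(0)=0$. The marginal cost $\mu_i(t)=f_i(t)-f_i(t-1)$ is positive and nonincreasing. The average cost is $a_i(t)=f_i(t)/t$. We extend $f_i$ to real arguments by linear interpolation. It is then concave and subadditive, and

$$
f_i(x)\le f_i(s)+\mu_i(s)(x-s)\qquad\text{for } x\ge0 \text{ and integers } s\ge1. \tag{1}
$$

Write $W_T=\sum_i f_i(T)$ and $W=W_1$.

As in [5], we always assume that the costs are *$\beta$-nice*, meaning that $a_i(t)\le\beta\mu_i(t)$ for all $i$ and $t$. The main example is the *$\alpha$-poly* cost, where every item has cost $f(t)=\sum_{\tau\le t}\tau^{-\alpha}$. It satisfies $t^\gamma\le f(t)\le\beta t^\gamma$ for integers $t$, and so it is $\beta$-nice.

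**Lemma 2.1.** *For integers $t\ge1$ and real $x\in[0,t]$, we have $f_i(x)\le2(x/t)^\gamma f_i(t)$.*

*Proof.* Niceness and Bernoulli's inequality give $f_i(u-1)\le(1-\gamma/u)f_i(u)\le(\frac u{u+1})^\gamma f_i(u)$. For integers $1\le s\le t$, it follows that $f_i(s)\le(\frac{s+1}{t+1})^\gamma f_i(t)\le2(s/t)^\gamma f_i(t)$. The claim also holds at $0$. Between consecutive integers its left side is linear and its right side is concave. □

### 2.2 The allocation problem

Each buyer must receive an item from its list, irrevocably, on arrival. The algorithm knows $n$, the items and the costs. Its total production cost is $\mathrm{ALG}$. The least cost of serving a set $Y$ of buyers is $\mathrm{OPT}(Y)$, and $\mathrm{OPT}=\mathrm{OPT}(N)$. By subadditivity, we may bound $\mathrm{ALG}$ by splitting the buyers into groups and costing each group separately.

In the *iid* model, the lists are drawn independently from an unknown distribution. In *random order*, a fixed collection of lists is uniformly permuted. In *adversarial order*, the sequence is arbitrary but fixed in advance. Random-order guarantees carry over to iid buyers by conditioning on the multiset of lists.

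For $\alpha$-poly costs, let $R_{\rm iid}(n,r)\le R_{\rm ro}(n,r)\le R_{\rm adv}(n,r)$ be the best worst-case values of $\mathbb E\,\mathrm{ALG}/\mathbb E\,\mathrm{OPT}$ in the three models. Here algorithms may be randomized and have unlimited running time. For these costs $W=r$ and $\mathrm{OPT}\ge n^\gamma$. Every allocation costs at most $n$, so every algorithm has ratio at most $n^\alpha$.

We use one offline result.

**Lemma 2.2** ([5, Theorem 4.4 and Lemma 4.9]). *For $\beta$-nice costs, a polynomial-time greedy algorithm finds an allocation of cost at most $\beta\,\mathrm{OPT}$. For every integer $K\ge1$, the costs $x\mapsto f_i(Kx)$ are also $\beta$-nice.*

## 3 Structural Results and Allocation Policies

### 3.1 Pricing policies

A *pricing policy* $p\in\mathbb R_{\ge0}^{\mathcal I}$ gives each buyer a cheapest item on its list. For a set $Y$ of buyers, define

$$
U_q(Y,p)=\#\{j\in Y:\min_{i\in S_j}p_i>q\},\qquad p(Y)=\sum_{j\in Y}\min_{i\in S_j}p_i=\int_0^\infty U_q(Y,p)\,dq .
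$$

To handle expectations and tail bounds together, call a random variable $Z$ a *noise* if $\mathbb Ee^Z\le1$. A noise has $\mathbb EZ\le0$ and $\Pr[Z>\ln(1/\delta)]\le\delta$.

We will often combine noises by the following rule. A sum or integral of noises, with deterministic nonnegative coefficients of total at most $c>0$, equals $cZ$ for some noise $Z$. This follows from Jensen's inequality and the fact that $0$ is a noise. It requires no independence.

In the next two lemmas, $X$ is a uniformly random $\ell$-subset of $N$, $K\ge n/\ell$, and $\eta\in(0,1]$.

**Lemma 3.1.** *For fixed weights $w_j\in[0,1]$, write $w(Y)=\sum_{j\in Y}w_j$. Then the following are noises:*

$$
\eta\left(\frac{w(N)}{(1+\eta)K}-w(X)\right),\qquad \eta\left(w(X)-(1+\eta)\frac\ell n\,w(N)\right).
$$

*Proof.* By [15, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence $\mathbb Ee^{\theta w(X)}\le\exp((e^\theta-1)\ell w(N)/n)$ for all real $\theta$. Take $\theta=\mp\eta$, and use $1-e^{-\eta}\ge\eta/(1+\eta)$ and $e^\eta-1\le\eta(1+\eta)$. □

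**Lemma 3.2.** *Fix caps $b_i>0$, a level $q>0$ and a number $\lambda\ge0$. Let $r(q)=\#\{i:b_i>q\}$. There is a noise $Z_q$, determined by $X$, such that simultaneously for all $0\le p\le b$,*

$$
U_q(N,p)\le(1+\eta)K\,U_q(X,p)+\frac{2K}\eta\Big(\lambda\,\#\{i:p_i\le q<b_i\}+e^{-\lambda}r(q)+Z_q\Big).
$$

*Proof.* Let $H=\{i:b_i>q\}$. Give each $Q\subseteq H$ the probability $\pi(Q)=e^{-\lambda|H\setminus Q|}(1+e^{-\lambda})^{-|H|}$. Let $Z_Q$ be the first noise of Lemma 3.1 for the weights $w_j=\mathbf 1[S_j\subseteq Q]$. Then $Z=\ln\sum_Q\pi(Q)e^{Z_Q}$ is a noise, and every $Q$ satisfies

$$
Z_Q\le Z+\ln(1/\pi(Q))\le Z+\lambda|H\setminus Q|+e^{-\lambda}|H|.
$$

Apply this to $Q=\{i:p_i>q\}$, multiply by $(1+\eta)K/\eta$, and put $Z_q=(1+\eta)Z/2$. □

### 3.2 Layered policies

The policies in Sections 5 and 6 use the levels $q\in\{2^k:k\in\mathbb Z\}$. All sums over $q$ range over these levels.

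Put $D_i(q)=\infty$ if $a_i(n)>q$. Otherwise let $D_i(q)$ be the number of $s\in\{1,\dots,n\}$ with $a_i(s)>q$. Thus, for $1\le s\le n$, we have $D_i(q)\ge s$ exactly when $a_i(s)>q$. Item $i$ is *free* at level $q$ if $D_i(q)=0$. Let $\mathcal I_q=\{i:1\le D_i(q)<\infty\}$.

A *layered policy* keeps a set $A(q)$ at each level. This set consists of all free items and some items of $\mathcal I_q$, and it may grow over time. Buyer $j$ is *missed* at level $q$ if $S_j\cap A(q)=\emptyset$ on arrival. The buyer receives an item of $S_j\cap A(q)$ at the lowest level where it is not missed.

That level exists, because $A(q)=\emptyset$ for $q<\min_ia_i(n)$ and $A(q)=\mathcal I$ for $q\ge\max_if_i(1)$. Only the polynomially many levels in between need any computation.

The *score* of level $q$ is its number of missed buyers plus $\sum_{i\in A(q)}D_i(q)$, where $A(q)$ is the final set.

**Lemma 3.3.** *A layered policy serving at most $n$ buyers has cost at most $\sum_qq\cdot\mathrm{score}(q)$.*

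*Proof.* Suppose $D=D_i(q)$ is finite and $1\le x\le n$. If $x>D$, then $f_i(x)\le qx$. If $x\le D$, then $f_i(x)\le f_i(D+1)\le q(D+1)$. In both cases $f_i(x)\le q(x+D)$.

Apply this to the buyers who receive item $i$ at level $q$, and sum. The cost is at most $\sum_qq\sum_{i\in A(q)}D_i(q)+\sum_jq_j$, where $q_j$ is the level that serves $j$. Finally, $q_j=\sum_{q<q_j}q$, and $j$ is missed at every level in this sum. □

Let $\varphi(u)=u\ln(e/u)$, with $\varphi(0)=0$. This function is increasing and concave on $[0,1]$. The next lemma shows that spending $LD_i(q)$ misses on item $i$ at every level loses only a factor of order $L^\alpha$.

**Lemma 3.4.** *Let $Y\subseteq N$ and $L\ge1$. Suppose the random variables $u_j(q)\in[0,1]$ satisfy $\sum_{j\in Y:\,i\in S_j}\mathbb Eu_j(q)\le LD_i(q)$ for all $i$ and $q$. Then*

$$
\sum_qq\sum_{j\in Y}\mathbb E\varphi(u_j(q))\le4\beta^2L^\alpha\,\mathrm{OPT}(Y).
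$$

*Proof.* Consider the $m\ge1$ buyers who receive item $i$ in an optimal allocation for $Y$. By Jensen's inequality, their contribution to the inner sum is at most

$$
g(q):=m\,\varphi\big(\min\{1,LD_i(q)/m\}\big)=\int_0^m\frac Lx\min\{x/L,\,D_i(q)\}\,dx .
$$

Since $g$ is nonincreasing, $\sum_qq\,g(q)\le2\int_0^\infty g(q)\,dq$. For integers $0\le z\le n$,

$$
\int_0^\infty\min\{z,D_i(q)\}\,dq=\sum_{s=1}^za_i(s)\le\beta f_i(z).
$$

The inequality between the outer terms extends to real $z$ by linear interpolation. Lemma 2.1 now gives

$$
\sum_qq\,g(q)\le2\beta\int_0^m\frac Lxf_i(x/L)\,dx\le4\beta f_i(m)\int_0^m\frac Lx\Big(\frac x{Lm}\Big)^\gamma dx=4\beta^2L^\alpha f_i(m).
$$

Summing over $i$ completes the proof. □

## 4 Many Buyers and the Allocate-All Problem

In this section the buyers arrive in random order.

### 4.1 Serving the initial sample

Let $n_0=n$ and $n_{k+1}=\lceil n_k/2\rceil$, stopping at $n_J=1$. Let $N_k$ be the set of the first $n_k$ buyers. *Phase $k$* consists of the buyers in $N_k\setminus N_{k+1}$, so the phases occur in the order $J-1,\dots,0$.

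**Algorithm** *Doubling*

1. Give the first buyer an item on its list that minimizes $f_i(1)$.
2. Before phase $k$, run the greedy algorithm on $N_{k+1}$. Let $y_i$ be the number of copies of item $i$ that it uses.
3. During phase $k$, use the price $p_i=a_i(y_i)$ if $y_i>0$, and $p_i=f_i(1)$ otherwise.

**Lemma 4.1.** *Doubling has cost at most $C_0(\mathrm{OPT}+W+WZ)$, where $C_0=160\beta^2$ and $Z$ is a noise.*

*Proof.* Put $V_k=\mathrm{OPT}(N_k)$ and $\lambda_k=\ln(e+W/V_k)$. Condition on the sets $N_0,\dots,N_k$. Then $N_{k+1}$ is a uniformly random subset of $N_k$ of size $n_{k+1}$.

We first bound the cost of phase $k$. Let $G=\sum_if_i(y_i)\le\beta V_k$. Since $f_i(x)\le f_i(y_i)+p_ix$, the phase costs at most $G+p(N_k)$. We also have $p(N_{k+1})\le G$ and $\sum_i(f_i(1)-p_i)\le G$.

Apply Lemma 3.2 to $N_{k+1}\subseteq N_k$, with $b_i=f_i(1)$, $K=2$, $\eta=1$ and $\lambda=\lambda_k$. Integrate over $0<q<\max_ib_i$, an interval of length at most $W$. This gives

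$$
p(N_k)\le4G+4\lambda_kG+4e^{-\lambda_k}W+4WZ_k,
$$

where $Z_k$ is a noise under the conditioning. As $e^{-\lambda_k}W\le V_k$ and $\lambda_k\ge1$, phase $k$ costs at most

$$
13\beta\lambda_kV_k+4WZ_k. \tag{2}
$$

Next we show that the $V_k$ shrink quickly. Take an optimal allocation for $N_k$, with counts $m_i$. Give weight $w_j=\mu_i(m_i)$ to each buyer $j$ who receives item $i$. Niceness gives $V_k\le\beta w(N_k)$, and (1) gives $V_k-V_{k+1}\ge w(N_k\setminus N_{k+1})$. Moreover,

$$
\lambda_kw_j\le(1+W/V_k)\min\{V_k,W\}\le2W.
$$

The random set $N_k\setminus N_{k+1}$ has at least $n_k/3$ elements. Apply Lemma 3.1 to it with weights $\lambda_kw_j/(2W)$, $K=3$ and $\eta=1$. For a conditional noise $Z'_k$, we obtain

$$
\lambda_kV_k\le6\beta\lambda_k(V_k-V_{k+1})+12\beta WZ'_k. \tag{3}
$$

The $V_k$ are nonincreasing, and $\ln(e+x)\le1+\sqrt x$. Therefore

$$
\sum_k\lambda_k(V_k-V_{k+1})\le\int_0^{\mathrm{OPT}}\big(1+\sqrt{W/v}\big)\,dv\le2\,\mathrm{OPT}+W.
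$$

The variables $Z_k$ and $Z'_k$ are determined by $N_0,\dots,N_{k+1}$. By iterated conditioning, $\sum_kZ_k$ and $\sum_kZ'_k$ are noises. Substitute (3) into (2), sum over $k$, and add at most $\mathrm{OPT}$ for the first buyer. □

### 4.2 Online performance guarantees

Let $\mathcal A$ be an offline $\rho$-approximation for $\beta$-nice costs, where $1\le\rho\le\beta$. Put $K=\lceil\epsilon^{-\beta}\rceil$ and $\ell=\lceil n/K\rceil$. Take $T=K$ for $\alpha$-poly costs, and $T=\lceil K/\epsilon\rceil$ in general.

**Algorithm** *LearnPrices*$(\epsilon)$

1. Serve the set $X$ of the first $\ell$ buyers by Doubling.
2. Run $\mathcal A$ on $X$ with the costs $x\mapsto f_i(Kx)$, and let $y_i$ be its counts.
3. Serve all remaining buyers at the prices $p_i=\mu_i(Ky_i+T)$.

**Theorem 4.2.** *There is a constant $C=C(\beta)$ with the following property. For every $\epsilon\in(0,1/2]$ and every collection of lists, LearnPrices$(\epsilon/C)$ satisfies*

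$$
\mathrm{ALG}\le(1+\epsilon)\rho\,\mathrm{OPT}+C\Delta\,(1+Z)
$$

*for some noise $Z$. For $\beta$-nice costs, $\Delta=\sum_if_i(\epsilon^{-\beta-1})$. For $\alpha$-poly costs,*

$$
\Delta=\begin{cases}r\,\epsilon^{-\max\{1,\,2/\beta\}}&\text{if }\beta\ne2,\\ r\,\epsilon^{-1}\ln(1/\epsilon)&\text{if }\beta=2.\end{cases}
$$

*Proof.* Dividing $\epsilon$ by a constant changes $\Delta$ by at most a constant factor. So it suffices to analyze LearnPrices$(\epsilon)$ and obtain the factor $(1+O(\epsilon))\rho$.

Let $b_i=\mu_i(T)$, and let $d_i(q)=\#\{t\ge1:\mu_i(t)>q\}$. Integrals without limits range over $0<q<\max_ib_i$. We use a deterministic accuracy $\eta(q)\in[\epsilon,1]$, to be chosen at the end. With the convention $0\cdot\infty=0$, define

$$
\Gamma=W_T+\sum_i\int_0^{b_i}\Big(\frac K{\eta(q)}+(\eta(q)-\epsilon)\,d_i(q)\Big)dq .
$$

Then $W\le W_T\le\Gamma$ and $\int K/\eta\le\int Kr(q)/\eta\le\Gamma$.

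For any integers $s_i\ge T$, put $\sigma_s(q)=\sum_{i:\,\mu_i(s_i)>q}s_i$. An item that appears in this sum has $q<b_i$ and $s_i\le d_i(q)$. Hence

$$
\int\sigma_s=\sum_is_i\mu_i(s_i)\le\sum_if_i(s_i),\qquad\int\eta\,\sigma_s\le\epsilon\sum_if_i(s_i)+\Gamma. \tag{4}
$$

*The sample has a cheap allocation.* Fix an optimal allocation for $N$, with counts $m_i$. Let $X_i$ be the number of buyers in $X$ to whom it gives item $i$, and put $V=\sum_if_i(KX_i)$.

Take $s_i=m_i+T$, so that $K\ell m_i/n\le m_i+K\le s_i$. Apply the second part of Lemma 3.1 to the indicator of the buyers whose optimal item has $\mu_i(s_i)>q$. For a noise $Z_q$, this gives

$$
\sum_{i:\,\mu_i(s_i)>q}(KX_i-s_i)\le\eta(q)\sigma_s(q)+\frac K{\eta(q)}Z_q .
$$

The left side integrates to $\sum_i\mu_i(s_i)(KX_i-s_i)$. Now use (1), (4) and $\sum_if_i(s_i)\le\mathrm{OPT}+W_T$. For a noise $Z^{(1)}$, we obtain

$$
V\le(1+\epsilon)\sum_if_i(s_i)+\Gamma+\Gamma Z^{(1)}\le(1+\epsilon)\mathrm{OPT}+3\Gamma+\Gamma Z^{(1)}. \tag{5}
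$$

*The prices generalize.* Now take $s_i=Ky_i+T$, so that $p_i=\mu_i(s_i)\le b_i$. The guarantee of $\mathcal A$ gives $\sum_if_i(s_i)\le\rho V+W_T$.

A buyer counted by $U_q(X,p)$ was assigned by $\mathcal A$ to an item priced above $q$. Thus $KU_q(X,p)\le\sigma_s(q)$. Apply Lemma 3.2 with $\lambda=0$, integrate, and use (4):

$$
p(N)\le\sum_ip_is_i+\epsilon\sum_if_i(s_i)+3\Gamma+2\Gamma Z^{(2)}.
$$

By (1), the buyers outside $X$ therefore cost at most

$$
\sum_if_i(s_i)-\sum_ip_is_i+p(N)\le(1+\epsilon)\rho V+5\Gamma+2\Gamma Z^{(2)}. \tag{6}
$$

*The sample is served cheaply.* Lemma 2.1 gives $\mathrm{OPT}(X)\le\sum_if_i(X_i)\le2K^{-\gamma}V\le2\epsilon V$. Given the set $X$, its order is uniform. By Lemma 4.1, Step 1 costs at most

$$
C_0\big(2\epsilon V+W+WZ^{(3)}\big). \tag{7}
$$

Add (6) and (7), substitute (5), and combine the three noises. For a constant $C'$ and a noise $Z$, we get

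$$
\mathrm{ALG}\le(1+O(\epsilon))\rho\,\mathrm{OPT}+C'\Gamma(1+Z).
$$

*Choosing the accuracy.* For general costs take $\eta\equiv\epsilon$. Then $\Gamma\le W_T+T\sum_i\mu_i(T)\le2W_T=O(\Delta)$.

For $\alpha$-poly costs, $b_i=K^{-\alpha}$. Write $q=(Ku)^{-\alpha}$ with $u>1$, so that $d_i(q)\le Ku$. Take $\eta(q)=\max\{\epsilon,u^{-1/2}\}$.

For $u\ge\epsilon^{-2}$, the integrand in $\Gamma$ equals $K/\epsilon$, and the corresponding $q$-interval has length $(K/\epsilon^2)^{-\alpha}$. For $u<\epsilon^{-2}$, the integrand is at most $2K\sqrt u$. Therefore

$$
\Gamma\le rK^\gamma\Big(\beta+\epsilon^{1-2\gamma}+2\int_1^{\epsilon^{-2}}u^{\gamma-3/2}\,du\Big).
$$

Here $K^\gamma=O(1/\epsilon)$. The integral is $O(1)$ if $\beta>2$, is $2\ln(1/\epsilon)$ if $\beta=2$, and is $O(\epsilon^{1-2\gamma})$ if $\beta<2$. In each case $\Gamma=O(\Delta)$. □

**Corollary 4.3.** *Let $\delta\in(0,1)$ and $\epsilon\in(0,1/2]$. There is a constant $C=C(\beta)$ such that an online pricing algorithm has cost at most $(1+\epsilon)\rho\,\mathrm{OPT}$, both in expectation and with probability at least $1-\delta$, in each of the following cases.*

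1. *The costs are $\alpha$-poly and $n\ge C\,(r\ln(e/\delta))^\beta\epsilon^{-\kappa}$, with an additional factor $\ln^2(1/\epsilon)$ if $\beta=2$.*
2. *The costs are $\beta$-nice, every $f_i(1)$ lies in $[1,B]$, and $n\ge C\,(rB\ln(e/\delta))^\beta\epsilon^{-\beta(\beta+2)}$.*

*With the greedy algorithm as $\mathcal A$, we have $\rho=\beta$, and the online algorithm is deterministic and runs in polynomial time.*

*Proof.* In both cases $\mathrm{OPT}\ge\min_if_i(n)\ge n^\gamma/2$, by concavity and Lemma 2.1. In the second case $\Delta\le rB\epsilon^{-\beta-1}$. Apply Theorem 4.2 with $\epsilon/2$. The factor $1+Z$ has mean at most $1$, and it is at most $\ln(e/\delta)$ with probability at least $1-\delta$. The condition on $n$ then makes the additive term at most $\epsilon\,\mathrm{OPT}/2$. □

For $\beta$-nice costs, [5, Theorem 4.11] requires a preview of the sample. That sample has size at most $n$ only if $n\ge r^{2/\log_2(1+1/(2\beta))}$, and this exponent exceeds $2.7\beta$. The second case above has exponent $\beta$ and uses no preview.

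### 4.3 Lower bounds

The next two theorems show that the exponent $\kappa$ and the factor $\beta$ cannot be improved.

**Theorem 4.4.** *There are constants $c,C>0$, depending only on $\beta$, such that for $r\ge5$ and $n\ge Cr^\beta$,*

$$
R_{\rm iid}(n,r)\ge1+c\,(r^\beta/n)^{1/\kappa}.
$$

*Proof.* See Appendix A. □

Together with Theorem 4.2 for $\rho=1$, this shows that $R_{\rm iid}$ and $R_{\rm ro}$ are both $1+\Theta((r^\beta/n)^{1/\kappa})$ in this range when $\beta\ne2$. When $\beta=2$, the upper and lower bounds on the excess over $1$ differ by a factor $O(\sqrt{\ln(n/r^2)})$.

**Theorem 4.5.** *Fix $\epsilon>0$ and a polynomial $P$. Suppose that, for $\alpha$-poly costs and every iid instance with $n\ge P(r)$, a polynomial-time algorithm has cost at most $(\beta-\epsilon)\mathrm{OPT}$ with probability at least $2/3$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the algorithm is offline.*

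*Proof.* See Appendix B. □

## 5 Any Number of Buyers

We keep the random arrival order and the phases of Section 4.1, but now serve each phase by a layered policy. Its set at level $q$ is computed from the $t$ earlier lists $S_1,\dots,S_t$, indexed in order of arrival. We abbreviate $D_i=D_i(q)$.

**Algorithm** *LearnLevel*$(q,L)$

Start with $x_i=L^{-L}$ for $i\in\mathcal I_q$. For $s=1,\dots,t$:

1. Divide each $x_i$ by $1+LD_i/t$.
2. Let $A_s$ contain the free items. Add each $i\in\mathcal I_q$ independently with probability $\min\{1,x_i\}$.
3. If $A_s\cap S_s=\emptyset$, call round $s$ a *mistake*, and multiply $x_i$ by $L$ for all $i\in S_s\cap\mathcal I_q$.

Return $A(q)=A_\tau$, where $\tau$ is uniform in $\{1,\dots,t\}$.

The full algorithm serves the first buyer as Doubling does. In phase $k$ it uses the sets returned by LearnLevel$(q,L+k)$ on $N_{k+1}$.

**Theorem 5.1.** *For $\beta$-nice costs and every integer $L\ge3$, this algorithm has*

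$$
\mathbb E\,\mathrm{ALG}=O\big(L^\alpha\,\mathrm{OPT}+L^{-L}W\big).
$$

*Proof.* First consider one call LearnLevel$(q,L)$. Let $x^s$ be the weights used in Step 2 of round $s$. Let $u_s$ be the probability of a mistake in that round, given $x^s$ and $S_s$. If $u_s>0$, then $u_s=\prod_{i\in S_s\cap\mathcal I_q}(1-x_i^s)$ with all factors positive. Hence

$$
\sum_{i\in S_s\cap\mathcal I_q}x_i^s\le\ln(1/u_s). \tag{8}
$$

Step 1 removes total weight $(L/t)\sum_iD_ix_i^s$. By (8), Step 3 adds expected weight at most $L\,\mathbb E[u_s\ln(1/u_s)]$. The weight removed cannot exceed the initial weight plus the weight added. Thus

$$
\mathbb E\sum_{i\in A(q)}D_i\le\frac1t\sum_s\sum_{i\in\mathcal I_q}D_i\,\mathbb Ex_i^s\le L^{-L}|\mathcal I_q|+\sum_s\mathbb E[u_s\ln(1/u_s)].
$$

The set $A_s$ depends only on the first $s-1$ buyers and on the algorithm's coins. Because the order is random, it misses the buyer in any later position with the same probability $\mathbb Eu_s$ as the buyer in position $s$. The phase has at most $t$ buyers, so $A(q)$ misses at most $\sum_s\mathbb Eu_s$ of them in expectation. Therefore

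$$
\mathbb E\,\mathrm{score}(q)\le L^{-L}|\mathcal I_q|+\sum_s\mathbb E\varphi(u_s). \tag{9}
$$

Now fix $i\in\mathcal I_q$. At the $m$-th mistake whose list contains $i$, the item was not selected. Its weight at that time satisfies

$$
1>x_i\ge L^{-L}\cdot L^{m-1}\cdot e^{-LD_i}.
$$

So $m\le1+L+LD_i\le3LD_i$. The bound $3LD_i$ on the number of such mistakes is trivial when $D_i$ is $0$ or $\infty$. Hence, conditional on the arrival order, the $u_s$ satisfy the hypothesis of Lemma 3.4 with parameter $3L$.

An item of $\mathcal I_q$ has $q<f_i(1)$, so $\sum_qq|\mathcal I_q|\le2W$. Put $L_k=L+k$. By (9) and Lemmas 3.3 and 3.4, phase $k$ has expected cost at most

$$
4\beta^2(3L_k)^\alpha\,\mathbb E\,\mathrm{OPT}(N_{k+1})+2L_k^{-L_k}W.
$$

Let $m_i$ be the counts of an optimal allocation for $N$. Since $n_{k+1}\le(2/3)^kn$, Jensen's inequality and Lemma 2.1 give

$$
\mathbb E\,\mathrm{OPT}(N_{k+1})\le\sum_if_i(m_in_{k+1}/n)\le2(2/3)^{\gamma k}\,\mathrm{OPT}.
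$$

Finally, $\sum_k(L+k)^\alpha(2/3)^{\gamma k}=O(L^\alpha)$ and $\sum_kL_k^{-L_k}\le2L^{-L}$. The first buyer costs at most $\mathrm{OPT}$. □

**Theorem 5.2.** *Let $\Lambda=16+r/n^\gamma$. For all $n$ and $r$, both $R_{\rm iid}(n,r)$ and $R_{\rm ro}(n,r)$ are*

$$
\Theta\big(\min\{n,\ \ln\Lambda/\ln\ln\Lambda\}^\alpha\big).
$$

*The upper bound is attained in polynomial time.*

*Proof.* For the upper bound, apply Theorem 5.1 with the least integer $L\ge3$ such that $L^L\ge\Lambda$. Then $L^{-L}W\le n^\gamma\le\mathrm{OPT}$. Recall also that every algorithm has ratio at most $n^\alpha$.

For the lower bound, let $L$ be the largest positive integer with $L\le n$ and $(2L)^L\le r/(2n^\gamma)$. If there is none, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise $L=\Theta(\min\{n,\ln\Lambda/\ln\ln\Lambda\})$. Put $k=\lfloor(n/L)^\gamma\rfloor$, so that $kL\le n$ and $n^\gamma\le2kL^\gamma$.

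Form $k$ disjoint groups of items, each a copy of $\{1,\dots,2L\}^L$. They use at most $r/2$ items, so we can set aside a further item $0$. In each group $g$, hide an independent uniform vector $h_g$.

For each group $g$ and coordinate $a$, a buyer has *type* $(g,a)$ with probability $1/n$. Such a buyer wants the items $v$ of group $g$ with $v_a=h_{g,a}$. With the remaining probability the list is $\{0\}$. Allocating the hidden vectors shows that

$$
\mathbb E\,\mathrm{OPT}\le f(n)+kf(L)\le3\beta kL^\gamma.
$$

Call a buyer *new* if it is the first of its type $(g,a)$. The expected number of new buyers is at least $(1-1/e)kL$. When a new buyer arrives, $h_{g,a}$ is uniform given the types and the past. Earlier new buyers of group $g$ have received fewer than $L$ items, and each of these is on the present list with probability $1/(2L)$. So with probability at least $1/2$, the buyer receives an item that no earlier new buyer received.

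Each distinct item costs at least $1$, and hence $\mathbb E\,\mathrm{ALG}\ge kL/4$. By averaging, some fixed choice of the hidden vectors gives ratio at least $L^\alpha/(12\beta)$. □

## 6 Adversarial Order

Here a single layered policy serves all the buyers.

**Algorithm** *GrowLevel*$(q)$

1. For each $i\in\mathcal I_q$, set $z_i=0$ and draw an independent uniform threshold $\xi_i\in(0,1]$.
2. Maintain $x_i=(e^{z_i/D_i}-1)/r$. Let $A(q)$ consist of the free items and the items with $x_i\ge\xi_i$.
3. When buyer $j$ arrives, put $u_j=0$ if $S_j$ contains a free item. Otherwise put $u_j=\prod_{i\in S_j\cap\mathcal I_q}(1-\min\{1,x_i\})$.
4. After the buyer is served, add $u_j$ to $z_i$ for every $i\in S_j\cap\mathcal I_q$.

**Theorem 6.1.** *For $\beta$-nice costs and every sequence of lists, this polynomial-time algorithm has*

$$
\mathbb E\,\mathrm{ALG}\le12\beta^2\,(1+\ln(r+1))^\alpha\,\mathrm{OPT}.
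$$

*Proof.* Fix a level. The numbers $z_i$, $x_i$ and $u_j$ do not depend on the thresholds, and $u_j$ is the probability that buyer $j$ is missed. If $u_j>0$, then as in (8) we have $\sum_{i\in S_j\cap\mathcal I_q}x_i\le\ln(1/u_j)$. Since $u_j/D_i\le1$, Step 4 increases $\sum_iD_ix_i$ by

$$
\sum_{i\in S_j\cap\mathcal I_q}D_i\,(x_i+1/r)(e^{u_j/D_i}-1)\le2u_j\big(1+\ln(1/u_j)\big)=2\varphi(u_j).
$$

Thus $\mathbb E\,\mathrm{score}(q)\le3\sum_j\varphi(u_j)$.

The counter $z_i$ grows only while $x_i<1$, that is, while $z_i<D_i\ln(r+1)$. Each increment is at most $1$. Therefore $\sum_{j:\,i\in S_j}u_j\le(1+\ln(r+1))D_i$, which also holds when $D_i$ is $0$ or $\infty$. Lemmas 3.3 and 3.4 complete the proof. □

**Theorem 6.2.** *For all $n$ and all $r\ge2$, we have $R_{\rm adv}(n,r)=\Theta(\min\{n,\ln r\}^\alpha)$.*

*Proof.* Only the lower bound remains. We use the standard halving adversary from online covering. Let $k=\min\{n,\lfloor\log_2r\rfloor\}$, use the items $\{0,1\}^k$, and hide a uniform string $h$. Split the buyers into rounds $t=0,\dots,k-1$, each with at most $2n/k$ buyers. In round $t$, buyers want the strings that agree with $h$ in the first $t$ bits. Then $\mathrm{OPT}=f(n)\le\beta n^\gamma$.

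An item allocated in round $t$ is still wanted in round $t'\ge t$ with probability $2^{t-t'}$. So for each buyer $j$, the expected number of buyers $j'\ge j$ who receive the same item is at most $4n/k$.

Let $i(j)$ be the item given to $j$, and let $m_i$ be the final counts. Counting pairs of buyers gives $\frac1n\sum_j\mathbb E\,m_{i(j)}\le8n/k$. By convexity of $x^{-\alpha}$,

$$
\mathbb E\,\mathrm{ALG}\ge\mathbb E\sum_im_i^\gamma=\sum_j\mathbb E\,m_{i(j)}^{-\alpha}\ge n(8n/k)^{-\alpha}=(k/8)^\alpha n^\gamma .
$$

Some fixed $h$ attains this bound. □

## References

[1] S. Agrawal, Z. Wang, and Y. Ye. A dynamic near-optimal algorithm for online linear programming. *Operations Research*, 62(4), 2014.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4):640–660, 2006.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

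[4] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *FOCS*, 2011.

[5] A. Blum, Y. Mansour, and L. Yang. Online allocation and pricing with economies of scale. In *WINE*, 2015. Result numbers refer to the manuscript version with appendices.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

[7] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[8] J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.

[9] N. R. Devanur and T. P. Hayes. The adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*, 2009.

[10] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

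[11] A. Goel and D. Estrin. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. *Algorithmica*, 43, 2005.

[12] A. Gupta, G. Kehne, and R. Levin. Random order set cover is as easy as offline. In *FOCS*, 2021. arXiv:2111.06842.

[13] A. Gupta, G. Kehne, and R. Levin. Set covering with our eyes wide shut. In *SODA*, 2024. arXiv:2304.02063.

[14] M. Hajiaghayi, M. Mahdian, and V. S. Mirrokni. The facility location problem with general cost functions. *Networks*, 42(1), 2003.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[16] Z. Huang and A. Kim. Welfare maximization with production costs: A primal dual approach. In *SODA*, 2015.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

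[18] S. Sun and Y. Lin. Online stochastic allocation with increasing returns. arXiv:2609.34121, 2026.

## A Proof of Theorem 4.4

Let $k=\lfloor(r-1)/4\rfloor$ and $M=n/(2r^\beta)$. By choosing $C$ large, we may assume that $M$ exceeds any given constant. Terms $o(1)$ refer to $M\to\infty$.

Form $k$ disjoint groups of four items, and set aside an item $0$. Each group has an independent uniform hidden sign. A buyer's list lies in a given group with probability at most $5M/n$, and this probability does not depend on the sign. With the remaining probability the list is $\{0\}$. This is possible because $5kM\le n$. We have $kM^\gamma=\Theta(n^\gamma)$, and so

$$
\mathbb E\,\mathrm{OPT}\le f(n)+4kf(5M)=O(kM^\gamma).
$$

The *regret* of a group is the algorithm's cost on it minus the optimal cost on it. Regrets are nonnegative and sum to $\mathrm{ALG}-\mathrm{OPT}$. We give two constructions, with expected regret per group $\Omega(M^{\gamma-1/(2\beta)})$ and $\Omega(M^{\gamma-1/(\beta+2)})$. Since $\kappa=\max\{2\beta,\beta+2\}$, the better of the two proves the theorem, after fixing the signs by averaging.

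Fix one group, the signs of the other groups, and the algorithm's coins. In both constructions, a *flexible* buyer of the group has two items, one *right* for each sign. We use the following observation.

> (∗) Suppose the laws of the first $t$ lists under the two signs are within total variation distance $1/4$. Then, with probability at least $3/8$, at least half of the group's flexible buyers among the first $t$ receive the wrong item.

Indeed, a majority vote of these allocations is a test for the sign, and every test errs with probability at least $3/8$.

We also use the fact that, for integers $x,y\ge s\ge1$, concavity gives

$$
f(x)+f(y)-f(x+y)\ge2f(s)-f(2s)\ge(1-2^{-\alpha})s^\gamma. \tag{10}
$$

**A rare list.** Use two items $i_+$ and $i_-$. The flexible list $\{i_+,i_-\}$ has probability $M/n$. The list containing only the right item has probability $\sqrt M/n$. The optimum gives every buyer of the group the right item.

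Take $t=\lfloor n/(4\sqrt M)\rfloor$. The singleton list appears among the first $t$ with probability at most $1/4$, so (∗) applies. By Chebyshev's inequality, with probability $1-o(1)$ the first $t$ buyers include at least $\sqrt M/8$ flexible ones, and the singleton list appears at least $\sqrt M/2$ times overall.

Thus, with probability at least $1/4$, both items are allocated at least $\sqrt M/16$ times. By (10), the expected regret is $\Omega(M^{\gamma/2})=\Omega(M^{\gamma-1/(2\beta)})$.

**A near tie.** Let the four items be the rows and columns of a $2\times2$ grid. A buyer in cell $(u,v)$ wants row $u$ or column $v$. Put $\theta=M^{-1/(\beta+2)}$. Under the sign $+$, rows are right, and the cells have probabilities

$$
\frac Mn\begin{pmatrix}2&1+\theta\\1-\theta&1\end{pmatrix}.
$$

Under the sign $-$, the matrix is transposed and columns are right.

The Kullback–Leibler divergence between the two laws of one list is $\frac Mn\,2\theta\ln\frac{1+\theta}{1-\theta}\le8M\theta^2/n$. By Pinsker's inequality, (∗) applies with $t=\lfloor n/(64M\theta^2)\rfloor$. This is at most $n$, because $\theta^2M\to\infty$.

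By Chebyshev's inequality, with probability $1-o(1)$ the first $t$ buyers include $\Omega(\theta^{-2})$ from the group, and every final cell count $n_{uv}$ is within $\theta M/4$ of its mean. So with probability at least $1/4$, the counts have this property and $x=\Omega(\theta^{-2})$ buyers receive a wrong item. We bound the regret on this event. By symmetry, assume the sign is $+$.

Let $G$ be the cost of using only rows. Using only columns costs more than $G$ by

$$
\sum_{\tau=n_{21}+1}^{n_{12}}\big((n_{22}+\tau)^{-\alpha}-(n_{11}+\tau)^{-\alpha}\big)=\Omega(\theta M^\gamma).
$$

Here we used $n_{12}-n_{21}\ge\theta M$, together with $n_{22}+\tau=(2+o(1))M$ and $n_{11}+\tau=(3+o(1))M$.

Next consider any allocation that splits no cell and uses some column. If no row item serves two cells, its partition of the cells refines the column partition, so it costs at least as much as using only columns. Otherwise one row item serves two cells and the other two cells are served separately. By (10), it then costs $G+\Omega(M^\gamma)$. In both cases the cost is $G+\Omega(\theta M^\gamma)$.

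Now let $x_{uv}$ be the number of buyers in cell $(u,v)$ to whom the algorithm gives a column, so that $x=\sum x_{uv}$. The cost is a concave function of $(x_{uv})$ on the box $\prod[0,n_{uv}]$. Write this point as a convex combination of the vertices of the box. The nonzero vertices have total weight at least $\max x_{uv}/n_{uv}\ge x/(6M)$. Hence the regret is $\Omega((x/M)\,\theta M^\gamma)$.

For small $x$ we use a second bound. The columns cost at least $f(x)\ge x^\gamma$. Each row contains at least $M$ buyers, so by concavity, removing $x$ buyers from the rows saves at most $\beta xM^{-\alpha}$. The regret is therefore at least $x^\gamma-\beta xM^{-\alpha}$. This is at least $x^\gamma/2$ when $x\le(2\beta)^{-1/\alpha}M$.

Together, the two bounds give regret $\Omega(\min\{x^\gamma,\theta M^\gamma\})$. Since $x=\Omega(\theta^{-2})$ and $\theta^{-2\gamma}=\theta M^\gamma=M^{\gamma-1/(\beta+2)}$, the proof is complete. □

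## B Proof of Theorem 4.5

We use the following theorem of Feige, Lovász and Tetali [10], also stated in the proof of [8, Theorem 3]. For all constants $c,\zeta>0$, given a set system and an integer $t$, it is NP-hard to distinguish the following cases.

- **Yes:** some $t$ sets cover all the elements.
- **No:** for every integer $1\le x\le ct$, any $x$ sets leave at least a fraction $(1-1/t)^x-\zeta$ of the elements uncovered.

We may assume that every element lies in some set. We may also assume that $t$ exceeds any given constant, since otherwise exhaustive search decides the instance. In particular, we may assume $(1-1/t)^x\ge e^{-x/t}-\zeta$ for $x\le ct$.

Let the items be the sets. A buyer is a uniformly random element, and it wants the sets containing that element. Choose a polynomially large $n\ge P(r)$ such that $n^\gamma>2r/\epsilon$ and, with probability at least $0.99$, the empirical distribution is within total variation distance $\zeta$ of uniform.

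In the Yes case, $\mathrm{OPT}\le tf(n/t)\le\beta t^\alpha n^\gamma$.

In the No case, assume the empirical distribution is this close to uniform. Take any allocation, with counts $m_i$, and put $z_i=tm_i/n$. For $s>0$, let $x$ be the number of items with $z_i>s$. Then $\frac1t\sum_i\min\{z_i,s\}$ equals $sx/t$ plus the fraction of buyers assigned to the other items. If $x\le ct$, that fraction is at least $e^{-x/t}-3\zeta$. Since $\min_{y\ge0}(sy+e^{-y})=\varphi(\min\{1,s\})$, we obtain

$$
\frac1t\sum_i\min\{z_i,s\}\ge\max\Big\{0,\ \min\big\{sc,\ \varphi(\min\{1,s\})-3\zeta\big\}\Big\}.
$$

As $c\to\infty$ and $\zeta\to0$, the right side increases to $\varphi(\min\{1,s\})$. Direct integration gives

$$
z^\gamma=\alpha\gamma\int_0^\infty\min\{z,s\}\,s^{\gamma-2}\,ds,\qquad
\alpha\gamma\int_0^\infty\varphi(\min\{1,s\})\,s^{\gamma-2}\,ds=\alpha\gamma\Big(\frac1\gamma+\frac1{\gamma^2}+\frac1\alpha\Big)=\beta .
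$$

By monotone convergence, we can fix $c$ and $\zeta$, depending only on $\beta$ and $\epsilon$, so that $\frac1t\sum_iz_i^\gamma\ge\beta-\epsilon/2$. Since $f(m)\ge\beta(m^\gamma-1)$, every allocation then costs at least

$$
\beta\big((\beta-\epsilon/2)\,t^\alpha n^\gamma-r\big)>(\beta-\epsilon)\,\beta t^\alpha n^\gamma .
$$

Run the assumed algorithm, and answer Yes if its cost is at most $(\beta-\epsilon)\beta t^\alpha n^\gamma$. This accepts a Yes instance with probability at least $2/3$ and a No instance with probability at most $0.01$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □
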